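# A Note on Sharp Dimension and Tail Limits for the Likelihood Ratio Test of No Common Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exploratory factor analysis often begins with the likelihood ratio test of the hypothesis that there is no common factor. For $N$ normal observations on $p$ variables, He, Wang and Xu (2021) proved that its chi-square approximation holds exactly when $p=o(N^{1/2})$, or $p=o(N^{2/3})$ with the Bartlett correction. We determine how far these results extend to independent non-normal variables. First, no choice of marginal laws carries the approximation beyond $p=o(N^{2/3})$, or $p=o(N^{3/4})$ with the correction, and explicit examples attain both ranges. Second, for a fixed common marginal law with finite variance, we give a tail condition that is necessary and sufficient for the normal-theory boundary to remain correct. It holds under a finite moment of order $8/3$, or $14/5$ with the correction, and neither order can be lowered. Third, for power tails with index above $2$ and at most these critical orders, we find the boundary that replaces the normal one.

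## 1 Introduction

Exploratory factor analysis attributes the dependence among observed variables to a few latent factors, whose number has to be inferred from the data. A classical way to do so is a sequence of likelihood ratio tests. The first asks whether any common factor is present, and compares a multiple of the log determinant of the sample correlation matrix with a chi-square distribution (Bartlett, 1950). The statistic is derived under normality, but for a fixed number of independent variables with finite variances it keeps its chi-square limit; see Amemiya and Anderson (1990) for the general robustness theory.

The picture changes when the number of variables $p$ grows with the sample size $N$. For normal data, Jiang and Yang (2013) and Jiang and Qi (2015) proved central limit theorems for the log determinant, and Zhao (2026) obtained Berry–Esseen bounds. He, Wang and Xu (2021) showed that the chi-square approximation holds if and only if $p=o(N^{1/2})$, and that the Bartlett correction moves this boundary to $p=o(N^{2/3})$. In simulations they found the same boundaries for $t_5$, $t_{10}$ and discrete data, and suggested that their conditions are robust to non-normality.

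The non-normal theory of the log determinant has concentrated on $p$ proportional to $N$, where the chi-square approximation has already failed. Parolya, Heiny and Kurowicka (2024) assumed four moments. Heiny and Parolya (2024) allowed symmetric regularly varying tails of index above $3$. Li, Liu, Xie and Zhou (2026) removed the symmetry and reached tails of order $o(x^{-3})$, the condition that Li, Pan, Xie and Zhou (2024) had found to be critical for linear spectral statistics. These results leave two questions about the chi-square approximation open. Can non-normality move its boundaries outward, and if so how far? For exactly which laws do the boundaries stay where they are?

This paper answers the first question for independent variables with arbitrary marginal laws. The exponents $1/2$ and $2/3$ can be raised to $2/3$ and $3/4$ and no further, and we find the asymptotically smallest possible type I error. It answers the second question for a fixed common marginal law with finite variance. The critical moment orders are $8/3$ and $14/5$, so the Bartlett correction needs lighter tails to deliver its full benefit. For heavier power tails with finite variance, we locate the new boundary exactly.

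Section 2.1 describes the test and Section 2.2 gives the results. Section 3 discusses their scope, and the appendix contains the proofs.

## 2 Likelihood Ratio Test without Normality

### 2.1 The test for the existence of common factors

Let $(X_{tj})$ be an $N\times p$ data matrix. Put $n=N-1$ and suppose that $2\le p\le n$. The dimension may depend on $N$, and limits are taken as $N\to\infty$. Without common factors, each variable is its mean plus its own error. We therefore work under

$$H_0:\quad\text{the entries are independent, and those in column $j$ have a common law $F_j$.}$$

Let $y_j\in\mathbb R^N$ be column $j$, centered and scaled to unit length. If the column is constant, we draw $y_j$ independently and uniformly from the unit vectors with coordinate sum zero. For a fixed nondegenerate law this convention is used with exponentially small probability.

The sample correlation matrix $\hat R$ has entries $r_{ij}=y_i^\top y_j$. The test statistic, its degrees of freedom and its Bartlett factor are

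$$T_0=-n\log|\hat R|\in[0,\infty],\qquad f_0=\frac{p(p-1)}2,\qquad \rho_0=1-\frac{2p+5}{6n}.$$

We treat both versions of the test as $\rho T_0$, with the following notation.

| | $\rho$ | $\theta$ | $\Delta$ | $\nu_*$ |
|---|---|---|---|---|
| No correction | $1$ | $1/2$ | $p^3/(6N)$ | $8/3$ |
| Bartlett correction | $\rho_0$ | $2/3$ | $p^4/(36N^2)$ | $14/5$ |

Here $\Delta$ is the leading bias of the statistic for normal data. Let $\chi^2_{f_0}(\alpha)$ be the upper $\alpha$-quantile of $\chi^2_{f_0}$. We say that *the approximation holds* if

$$\sup_{0<\alpha<1}\left|\Pr\{\rho T_0>\chi^2_{f_0}(\alpha)\}-\alpha\right|\to0 .$$

Theorem 1 of He, Wang and Xu (2021) states that, for normal data with $N\ge p+5$, the approximation holds if and only if $p/N^\theta\to0$.

### 2.2 Main results

We begin with a lower bound that no marginal laws can evade, and an example that attains it. Let $F^\dagger$ be the law with upper tail $1/\log x$ for $x\ge e$.

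**Theorem 1.** *Assume $H_0$, with arbitrary marginal laws that may depend on $N$.*

*(i) If $p\to\infty$, then for every $\alpha\in(0,1)$,*

$$\inf_{F_1,\dots,F_p}\Pr\{\rho T_0>\chi^2_{f_0}(\alpha)\}=1-e^{-\Delta/N}+o(1).$$

*(ii) For a given sequence $p$, there exist marginal laws for which the approximation holds if and only if $\Delta/N\to0$. This means $p=o(N^{2/3})$ without the correction and $p=o(N^{3/4})$ with it. Each $F_j$ can then be taken to be either $\mathcal N(0,1)$ or $F^\dagger$.*

The example works because a column drawn from $F^\dagger$ is dominated by one observation. If $m$ such columns peak in different rows, they are almost orthogonal and lower $T_0$ by about $m^2/2$, which can cancel the bias $\Delta$. Once $m$ is of order $N^{1/2}$, two of the peaks may share a row, and the cancellation is no longer reliable. Theorem 1 shows that no other marginal laws do better.

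**Remark 1.** With the correction, the whole range $p=o(N^{3/4})$ is also attained by identically distributed entries, with a contaminated normal law depending on $N$. Without the correction, the same construction attains $p=o(N^{3/5})$. Both statements are proved in Section A.1.

We next fix one law $F$ for all entries. Since $T_0$ does not depend on the location or scale of a variable, we standardize $F$. Let $X$ and $X'$ be independent with law $F$, and put

$$\xi_N=(X^2\wedge N)(X'^2\wedge N).$$

**Theorem 2.** *Assume $H_0$ with $F_j=F$ for all $j$, where $F$ is fixed and has mean $0$ and variance $1$. For each version of the test, the following are equivalent.*

*(i) For every sequence $p$, the approximation holds if and only if $p/N^\theta\to0$.*

*(ii) The approximation holds for every sequence $p$ with $p/N^\theta\to0$.*

*(iii) $\Pr(\xi_N>N^{1+\theta})=O(N^{-1-2\theta})$.*

*Condition (iii) follows from $\mathrm E|X|^{\nu_*}<\infty$, and it implies $\Pr(|X|>x)=O(x^{-\nu_*})$.*

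Theorem 2 proves both boundaries for all the non-normal laws simulated by He, Wang and Xu (2021). It also covers $t_3$ data, which do not satisfy the condition $\Pr(|X|>x)=o(x^{-3})$ of the proportional regime. No symmetry, density or regular variation is needed. The next result describes what happens when the tails are heavier.

**Theorem 3.** *In the setting of Theorem 2, suppose that $\Pr(|X|>x)\sim c_0x^{-\nu}$ as $x\to\infty$, where $c_0>0$ and $2<\nu\le\nu_*$.*

*(i) The approximation holds if and only if $p^{4-\nu}(\log N)^2/N^{\nu-2}\to0$.*

*(ii) Suppose that $\nu<\nu_*$ and $p=\lfloor N^\varepsilon\rfloor$ with $0<\varepsilon<1$. Put*

$$\varepsilon_0=\frac{\nu-2}{4-\nu},\qquad \varepsilon_1=\min\Big\{\frac{\nu-1}2,\ \varepsilon_2\Big\},$$

*where $\varepsilon_2=2/(3\nu-4)$ without the correction and $\varepsilon_2=(\nu+2)/(4\nu-4)$ with it. Then, for every $\alpha\in(0,1)$,*

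$$\Pr\{\rho T_0>\chi^2_{f_0}(\alpha)\}\to\begin{cases}\alpha,&\varepsilon<\varepsilon_0,\\ 1-2/\nu,&\varepsilon_0<\varepsilon<\varepsilon_1,\\ 1,&\varepsilon>\varepsilon_1.\end{cases}$$

**Example 1.** For $t_{5/2}$ data, both approximations hold exactly when $p=o\{N^{1/3}(\log N)^{-4/3}\}$, so the Bartlett correction does not enlarge the range. For $\varepsilon$ just above $1/3$, the type I error tends to $0.2$ whatever the nominal level. This remains so until $\varepsilon$ reaches $4/7$ without the correction or $3/4$ with it, after which the error tends to one.

**Remark 2.** Our proofs use the method of perpendiculars (Girko, 1998), as do Heiny and Parolya (2024). They pass through the statistic $\sum_{i<j}r_{ij}^2$ of Schott (2005), whose phase transitions under regularly varying tails were studied by Chen, Pan and Wang (2026) and Heiny, Hu and Seo (2026). That statistic is only a tool here, and we prove what we need about it. Tail conditions on a product of two independent entries appeared earlier for the largest sample correlation (Zhou, 2007).

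## 3 Discussions

For independent variables, the normal-theory boundaries can fail in both directions. A suitable minority of very heavy-tailed variables makes the approximation hold beyond them, up to the limits in Theorem 1. A common law with too few moments makes it fail before them. The first phenomenon needs tuning and is not a method for practice. Its role is to show that the distribution-free lower bound is exact.

For study design, He, Wang and Xu (2021) recommend sample sizes exceeding $p^2$, or $p^{3/2}$ with the correction. For a common marginal law, Theorem 2 supports these orders under moments of order $8/3$ and $14/5$. For the power tails of Theorem 3, the sample size must instead exceed $p^{(4-\nu)/(\nu-2)}$, up to logarithmic factors. These statements are asymptotic, and we have not studied their finite-sample accuracy.

Our results concern only the first test in the sequential procedure, and they assume independence rather than zero correlation. Theorems 2 and 3 do not cover infinite variances. We also do not know the largest range attainable by the uncorrected test when all entries share one law depending on $N$. By Theorem 1 and Remark 1, its exponent lies between $3/5$ and $2/3$.

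# Appendix

## A Proofs

We first fix notation and state two lemmas. Sections A.1–A.3 deduce the theorems from them, and Section A.4 proves them. Positive constants $c,C$ do not depend on $N$. They may depend on $F$ and on an upper bound for the argument $|u|$ of a characteristic function. We pass to subsequences freely.

**A martingale.** Write $y_j(t)$ for the coordinates of $y_j$, and let $\Pi=I-\mathbf 1\mathbf 1^\top/N$. Each $y_j$ is an exchangeable unit vector with zero sum, so $\mathrm E\,y_jy_j^\top=\Pi/n$.

Let $P_j$ be the projection onto the span of $y_1,\dots,y_j$, let $\hat R_j$ be their Gram matrix, and put $Q_j=y_j^\top P_{j-1}y_j$. Then $|\hat R_j|=|\hat R_{j-1}|(1-Q_j)$. On $\{|\hat R_{j-1}|>0\}$, the conditional mean of $Q_j$ given the earlier columns is $(j-1)/n$. Hence $M_j=|\hat R_j|/\prod_{i<j}(1-i/n)$ is a nonnegative martingale with mean one, and

$$T_0=b-n\log M_p,\qquad b=-n\sum_{j<p}\log(1-j/n).\tag{1}$$

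Put $d=b-f_0/\rho$. The test rejects exactly when

$$T_0-b+d>\{\chi^2_{f_0}(\alpha)-f_0\}/\rho,\tag{2}$$

and the right side is $O(p)$ for fixed $\alpha$. If $p\to\infty$ and $p=o(N)$, the approximation holds if and only if $(T_0-b+d)/p\xrightarrow{D}\mathcal N(0,1)$.

For fixed $p$ and a fixed law with finite positive variance, the approximation always holds. Indeed, the variables $n^{1/2}r_{ij}$ converge jointly to independent standard normals, and $T_0=\sum_{i<j}nr_{ij}^2+o_P(1)$.

**Lemma 1.** *If $p\to\infty$ and $p=o(N)$, then $d=\Delta\{1+o(1)\}+o(p)$. If $\liminf p/N>0$, then $d/N\to\infty$.*

**A limit law.** Let $h(x)=x^2$ for $|x|\le1$ and $h(x)=2|x|-1$ otherwise. Let $\psi(x)=e^{\mathrm ix}-1-\mathrm ix$ and $\tau(x)=x/(1+x/N)$. In the setting of Theorem 2, put $\tilde\xi_N=\tau(X^2)\tau(X'^2)$ and

$$L(p,s)=Np^2\,\mathrm Eh\Big(\frac{\xi_N}{Ns}\Big),\qquad \Lambda_s(u)=Nf_0\,\mathrm E\psi\Big(\frac{u\tilde\xi_N}{Ns}\Big).$$

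We have $\xi_N/4\le\tilde\xi_N\le\xi_N$ and $|\psi|\le Ch$. For $x\ge0$ we also have $-\operatorname{Re}\psi(x)-\operatorname{Im}\psi(x)=1-\cos x+x-\sin x\ge ch(x)$. Therefore, with absolute constants,

$$cL(p,s/u)\le|\Lambda_s(u)|\le CL(p,s/u)\qquad(u>0).\tag{3}$$

**Lemma 2.** *In the setting of Theorem 2, suppose that $p\to\infty$, $p\le s=o(N)$ and $L(p,s)=O(1)$. Then $T_0-b=O_P(s)$, and for every real $u$,*

$$\mathrm E\big[e^{\mathrm iu(T_0-b)/s};\,T_0<\infty\big]=\exp\Big\{-\frac{u^2p^2}{2s^2}+\Lambda_s(u)\Big\}+o(1).$$

For normal data, $L(p,p)\le9/N$. Lemma 2 then gives the known limit $(T_0-b)/p\xrightarrow{D}\mathcal N(0,1)$ when $p\to\infty$ and $p=o(N)$.

### A.1 Proof of Theorem 1

**The lower bound.** By (1), (2) and Markov's inequality for $M_p$, the probability of acceptance is at most $\exp\{-d/n+O(p/n)\}$, uniformly in the marginal laws. By Lemma 1, this bound equals $e^{-\Delta/N}+o(1)$ when $p\to\infty$. This proves the lower bound in (i).

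If the approximation held along a subsequence with $\Delta/N\ge c$, we would obtain $\alpha\ge1-e^{-c}$ for every $\alpha\in(0,1)$. This proves necessity in (ii).

**The example.** Let $p\to\infty$, $p=o(N)$, $m\le p$ and $m=O(N^{1/2})$. Give the first $m$ variables the law $F^\dagger$ and the others the law $\mathcal N(0,1)$.

A column from $F^\dagger$ has entries $\exp(1/W_t)$, where the $W_t$ are independent and uniform on $(0,1)$. The ratio $W_{(1)}/W_{(2)}$ of the two smallest is uniform and independent of $W_{(2)}$. Hence

$$\Pr\Big\{\frac1{W_{(1)}}-\frac1{W_{(2)}}\le x\Big\}\le\Pr\Big\{1-\frac{W_{(1)}}{W_{(2)}}\le xW_{(2)}\Big\}\le x\,\mathrm EW_{(2)}.\tag{4}$$

Take $x=N^{1/4}$ and use $\mathrm EW_{(2)}=2/(N+1)$. With probability tending to one, the largest entry in each of the first $m$ columns is at least $e^{N^{1/4}}$ times every other entry of that column. If it lies in row $t_j$, then

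$$\Big\|y_j-\frac{\Pi e_{t_j}}{\|\Pi e_{t_j}\|}\Big\|\le CN^{1/2}e^{-N^{1/4}} .$$

The rows $t_1,\dots,t_m$ are independent and uniform. The event $\mathcal D$ that these bounds hold and the rows are distinct therefore has probability $e^{-m^2/(2N)}+o(1)$.

On $\mathcal D$ we have $r_{ij}=O(1/N)$ for $i<j\le m$. The matrix $\hat R_m-I$ has trace zero and Frobenius norm $O(m/N)$, so $-n\log|\hat R_m|=O(m^2/N)=O(1)$.

For $j>m$, the vector $y_j$ is uniform on the unit sphere of $\mathbf 1^\perp$, and the earlier columns are almost surely linearly independent. Thus $Q_{m+1},\dots,Q_p$ are independent of the first $m$ columns and have the same joint law as for normal data. We can therefore represent $T_0$ as $-n\log|\hat R_m|+T^{(p)}-T^{(m)}$, where $T^{(j)}$ is the statistic for the first $j$ variables of an independent normal sample.

Lemmas 1 and 2, or the fixed-dimension limit if $m$ is bounded, give $T^{(m)}=m^2/2+O_P(m+1)$. Consequently, on $\mathcal D$,

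$$T_0-b+d=(T^{(p)}-b)+d-m^2/2+O_P(m+1),\tag{5}$$

where $(T^{(p)}-b)/p\xrightarrow{D}\mathcal N(0,1)$.

**Part (i), attainment.** We may assume that $\Delta/N\to\beta<\infty$, since the lower bound settles the case $\beta=\infty$. Then $p=o(N)$ and $d=o(p^2)$. Choose $g$ with $p\ll g\ll\min(N,p^2)$, and take $m=\lfloor\{2(d_++g)\}^{1/2}\rfloor$.

Then $m=o(p)$ and $\Pr(\mathcal D)\to e^{-\beta}$. The right side of (5) is $-g+O_P(p)$. By (2), the test accepts with probability at least $e^{-\beta}-o(1)$.

**Part (ii), sufficiency.** Suppose that $\Delta=o(N)$, and take $m=\min\{p,\lfloor(2d_+)^{1/2}\rfloor\}$. If $p$ is bounded, then $d\to0$, so eventually $m=0$ and the data are normal. If $p\to\infty$, then $m=o(N^{1/2})$, $m=o(p)$ and $d-m^2/2=o(p)$. Thus $\Pr(\mathcal D)\to1$, and (5) shows that the approximation holds. $\square$

**Proof of Remark 1.** Let each entry be $\exp(N/W)$, with $W$ uniform on $(0,1)$, with probability $\epsilon$, and standard normal otherwise. Choose $\epsilon$ so that the binomial number $m$ of contaminated columns has mean $(2d_+)^{1/2}$. For bounded $p$ we have $\Pr(m=0)\to1$, so suppose that $p\to\infty$.

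With probability tending to one, all normal entries are below $N$ in absolute value. Condition on which columns are contaminated. In those with at least two contaminated entries, apply (4) to these entries with $x=N^{-3/4}$. Every contaminated column again has a dominant entry in a uniform row, so (5) remains true.

Now $m^2/2=d_++O_P(d_+^{3/4}+1)$. The error is $o_P(p)$ if $p=o(N^{3/4})$ with the correction, and if $p=o(N^{3/5})$ without it. $\square$

### A.2 Proof of Theorem 2

Put $\gamma_*=\nu_*/2=(1+2\theta)/(1+\theta)\in(1,2)$ and $q=p/N^\theta$. Note that $\Delta/p$ equals $q^2/6$ or $q^3/36$. Markov's inequality for $|XX'|^{\nu_*}$ shows that $\mathrm E|X|^{\nu_*}<\infty$ implies (iii). Clearly (i) implies (ii).

**Part 1: consequences of (iii).** For large $x$, let $N'=\lfloor x^{1/(1+\theta)}\rfloor$. Condition (iii) gives $\Pr(\xi_{N'}>x)\le Cx^{-\gamma_*}$. Since $N'>x^{1/2}$, this probability is at least $\Pr(X^2>x^{1/2})^2$. Thus $\Pr(X^2>z)\le Cz^{-\gamma_*}$ for all $z>0$, which is the last assertion of the theorem.

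If $N\le N'$, then $\xi_N\le\xi_{N'}$. If $N>N'$, then

$$\begin{aligned}\Pr(\xi_N>x)&\le\Pr(\xi_{N'}>x)+2\Pr\{X^2>N',\ (X^2\wedge N)X'^2>x\}\\&\le Cx^{-\gamma_*}\big(1+\mathrm E[(X^2\wedge N)^{\gamma_*};X^2>N']\big)\\&\le Cx^{-\gamma_*}\{1+\log(N/N')\}.\end{aligned}$$

Hence $\Pr(\xi_N>x)\le Cx^{-\gamma_*}\{1+\log_+(N^{1+\theta}/x)\}$ for all $x>0$. Insert this in $\mathrm Eh(\xi_N/x)=\int_0^\infty h'(w)\Pr(\xi_N>xw)\,dw$. Since $1<\gamma_*<2$, the integral converges, and we obtain

$$L(p,s)\le Cq^{2-\gamma_*}(p/s)^{\gamma_*}\{1+\log_+(N^\theta/s)\}.\tag{6}$$

**Part 2: (iii) implies (i).** We may assume that $p\to\infty$ and $q\to q_0\in[0,\infty]$.

*Case 1: $q_0=0$.* Here $L(p,p)\to0$ by (6), and $d=o(p)$. The approximation holds by Lemma 2 and (3).

*Case 2: $0<q_0<\infty$.* Here $L(p,p)=O(1)$ and $d/p\to\delta>0$. If the approximation held, Lemma 2 would give $\exp\{\mathrm iu\delta+\Lambda_p(u)\}\to1$ for every $u$. But (3) and (6) give $|\Lambda_p(u)|\le Cu^{\gamma_*}$ for $0<u\le1$. For a small fixed $u$, the exponent has modulus between $u\delta/2$ and $1$, a contradiction.

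*Case 3: $q_0=\infty$.* By Theorem 1(ii), we may assume that $\Delta=o(N)$. Take $s=pq^{2/\gamma_*-1}$. Then $p\le s=o(\Delta)$, and $L(p,s)=O(1)$ by (6). Lemma 2 gives $T_0-b=o_P(d)$, so the test rejects with probability tending to one.

**Part 3: (ii) implies (iii).** Suppose that $k_N=N^{1+2\theta}\Pr(\xi_N>N^{1+\theta})\to\infty$ along a subsequence. For $p\le N^\theta$ we have $L(p,p)\ge q^2k_N$. Let $p$ be the least positive integer with $L(p,p)\ge1$. Then $p=o(N^\theta)$.

For each fixed $j$, dominated convergence gives $L(j,j)\to0$, so $p\to\infty$. Also $L(j+1,j+1)\le4L(j,j)$, so $1\le L(p,p)\le4$. By (3),

$$cu^2\le|\Lambda_p(u)|\le Cu\qquad(0<u\le1).$$

Thus $\exp\Lambda_p(u)$ does not tend to one for a small fixed $u$. Since $d=o(p)$, Lemma 2 shows that the approximation fails. Taking $p=2$ outside the subsequence contradicts (ii). $\square$

### A.3 Proof of Theorem 3

**Tail estimates.** Put $\gamma=\nu/2$. The event $\xi_N>x$ requires $X^2>x/N$ and $x<N^2$. Conditioning on $X$ gives, for $0<x<N^2$,

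$$\Pr(\xi_N>x)\le Cx^{-\gamma}\,\mathrm E[(X^2\wedge N)^\gamma;X^2>x/N]\le Cx^{-\gamma}\{1+\log(N^2/x)\}.\tag{7}$$

If $N\ll x\ll N^2$, then

$$\Pr(\tilde\xi_N>x)\sim c_0^2\gamma x^{-\gamma}\log(N^2/x).\tag{8}$$

To see this, fix a large $k$. On the range $kx/N<X^2<N/k$, the conditional probability given $X$ is $c_0(X^2/x)^\gamma\{1+O(1/k)+o(1)\}$. The expectation of $|X|^{2\gamma}$ over this range is asymptotic to $c_0\gamma\log(N^2/x)$. The other values of $X$ contribute $O(x^{-\gamma}\log k)$, by the calculation in (7). Letting $k\to\infty$ proves (8).

Define

$$\lambda(s)=\tfrac12c_0^2\gamma\,p^2N^{1-\gamma}s^{-\gamma}\log(N/s),\qquad \Psi(u)=\int_0^\infty\psi(uw)\,\gamma w^{-\gamma-1}\,dw .$$

Suppose that $p\to\infty$ and $p\le s=o(N)$. Integrating (7) gives $L(p,s)\le C\lambda(s)$. Moreover, (7), (8) and dominated convergence give

$$\Lambda_s(u)=Nf_0\int_0^\infty \mathrm iu(e^{\mathrm iuw}-1)\Pr(\tilde\xi_N>Nsw)\,dw=\lambda(s)\{\Psi(u)+o(1)\}.$$

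The function $e^\Psi$ is the characteristic function of a centered $\gamma$-stable variable $\mathcal S$ whose Lévy measure lies on $(0,\infty)$. This variable has a density, and $\Pr(\mathcal S>0)=1-1/\gamma$ (Zolotarev, 1986).

**Part (i).** We may assume that $p\to\infty$. We may also assume that $\Delta=o(N)$, since this follows both from the stated condition and, by Theorem 1, from the validity of the approximation. Then $\lambda(p)^2\asymp p^{4-\nu}(\log N)^2/N^{\nu-2}$.

*Case 1: $\lambda(p)\to\lambda_0<\infty$.* Lemma 2 gives $(T_0-b)/p\xrightarrow{D}Z+\lambda_0^{1/\gamma}\mathcal S$, where $Z$ is standard normal and independent of $\mathcal S$. If $\lambda_0=0$, then $p=o(N^\theta)$ because $\nu\le\nu_*$. Hence $d=o(p)$ and the approximation holds. If $\lambda_0>0$, no translate of the limit is normal, and the approximation fails.

*Case 2: $\lambda(p)\to\infty$ and $p^2=o(N^{\nu-1})$.* For every fixed $k>1$, we have $\lambda(kp)\to\infty$ and $\lambda(N/k)\to0$. The solution of $\lambda(s)=1$ therefore satisfies $p\ll s\ll N$, and Lemma 2 gives

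$$(T_0-b)/s\xrightarrow{D}\mathcal S.\tag{9}$$

Thus $T_0$ lies in any given interval of length $O(p)$ with vanishing probability, and the approximation fails.

*Case 3: $\liminf p^2/N^{\nu-1}>0$.* Say that column $j$ peaks in row $t$ if $y_j(t)^2>0.9$. By the law of large numbers, this has conditional probability tending to one given $X_{tj}^2>20N$. A column therefore peaks with probability at least $cN^{1-\gamma}$, in a unique and uniformly distributed row.

Let $J$ count the columns that peak in the same row as an earlier column. With probability tending to one, the number of peaking columns is at least $cN^{1/2}(p^2/N^{\nu-1})^{1/2}$. By the Poisson limit in the birthday problem, $\liminf\Pr(J\ge1)>0$. Moreover, $J\to\infty$ in probability if $p^2/N^{\nu-1}\to\infty$.

Two columns peaking in the same row have $|r_{ij}|\ge0.8$. For large $N$, each column counted by $J$ thus satisfies

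$$Q_j\ge0.64,\qquad M_j\le M_{j-1}/2.\tag{10}$$

If the approximation held, (1) would give $n\log M_p=d+O_P(p)$, so $M_p\to1$ in probability. Since $M_p\ge0$ and $\mathrm EM_p=1$, this implies $\mathrm E|M_p-1|\to0$. Doob's inequality then gives $\max_j|M_j-1|\to0$ in probability, which contradicts (10).

**Part (ii).** The case $\varepsilon<\varepsilon_0$ follows from (i).

For $\varepsilon_0<\varepsilon<(\nu-1)/2$, the argument of Case 2 gives (9) with $s=N^{(2\varepsilon+1)/\gamma-1+o(1)}$. Comparing this exponent with that of $\Delta$ shows that $d/s\to0$ if $\varepsilon<\varepsilon_2$, and $d/s\to\infty$ if $\varepsilon>\varepsilon_2$. By (2), the rejection probability tends to $\Pr(\mathcal S>0)=1-2/\nu$ and to $1$, respectively.

If $\varepsilon=(\nu-1)/2>\varepsilon_2$, the same comparison gives $\Delta/N\to\infty$, and Theorem 1(i) applies.

Finally, let $\varepsilon>(\nu-1)/2$, so that $J\to\infty$ in probability. Put $Z_j=1-M_j/M_{j-1}$, with $Z_j=0$ if $M_{j-1}=0$. The product $\prod_j(1-Z_j/2)$ is nonnegative and has mean one. We have $1-z\le(1-z/2)^2$ for all $z$, and $1-z\le\frac89(1-z/2)^2$ for $1/2\le z\le1$. By (10),

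$$M_p\le(8/9)^J\prod_j(1-Z_j/2)^2\xrightarrow{P}0 .$$

Hence $T_0\ge b+n$ with probability tending to one, and the test rejects. $\square$

### A.4 Lemmas

**Proof of Lemma 1.** Let $\sigma_l=\sum_{j<p}j^l$. Then $\sigma_1=f_0$ and $b=\sum_{l\ge1}\sigma_l/(ln^{l-1})$.

Without the correction, $d$ is the sum of the terms with $l\ge2$. They are nonnegative and the first is asymptotic to $\Delta$. The others sum to $O(p^4/N^2)$ when $p\le n/2$.

With the correction,

$$\rho_0d=\sum_{l\ge1}n^{-l}\Big\{\frac{\sigma_{l+1}}{l+1}-\frac{2p+5}6\,\frac{\sigma_l}l\Big\}.$$

The first term is $-f_0/n$ and the second is asymptotic to $\Delta$. The others sum to $O(p^5/N^3)$ when $p\le n/2$. They are nonnegative for $p\ge8$, because $\sigma_{l+1}/\sigma_l\ge\sigma_3/\sigma_2\ge3(p-1)/4$ for $l\ge2$. Both assertions follow. $\square$

To prove Lemma 2, we use the class $\mathcal H$ of functions $H(x)=k\,\mathrm Eh(xY)$, where $k>0$ and $Y$ is integrable. Such a function is even and convex, vanishes at zero, and satisfies

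$$H(ax)\le\max(|a|,a^2)H(x),\qquad H(x+z)\le2H(x)+2H(z).$$

In particular, centering a random variable increases its expected value under $H$ by a factor of at most $4$. Also $H(x+z)\le H(x)+H'(x)z+2H(z)$, because $|h'(x+z)-h'(x)|\le2h'(|z|)$. For martingale differences $D_j$ this yields an inequality of the type of von Bahr and Esseen (1965):

$$\mathrm EH\Big(\sum_jD_j\Big)\le2\sum_j\mathrm EH(D_j).\tag{11}$$

**Lemma 3.** *Let $z\in\mathbb R^N$, $N\ge4$, be a bounded exchangeable vector with zero sum. Let $a\in\mathbb R^N$ and $H\in\mathcal H$. With an absolute constant $C$:*

*(i) $\mathrm EH(a^\top z)\le C\sum_t\mathrm EH(a_tz_1)$.*

*(ii) If $\|a\|\le1$, then $\mathrm EH\{(a^\top z)^2\}\le C\|a\|^2\,\mathrm EH(z_1^2)$.*

*(iii) If $\|z\|=1$ and $K$ is symmetric with zero diagonal, then $\mathrm E(z^\top Kz)^2\le C\|K\|_F^2/N^2$.*

*Proof.* Choose $\lfloor N/2\rfloor$ disjoint pairs $\{t,t'\}$ uniformly at random, and let $Y$ be the sum of $(a_t-a_{t'})(z_t-z_{t'})$ over these pairs. Then $\mathrm E(Y\mid z)=(2\lfloor N/2\rfloor/n)\,a^\top z$, and the factor is at least one. By Jensen's inequality it suffices to prove (i) and (ii) with $Y$ in place of $a^\top z$.

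Swapping coordinates of $z$ within pairs attaches independent random signs to the terms of $Y$ without changing its law. Now (i) follows by applying (11) to the signs.

For (ii), let $Y_*^2$ be the sum of the squared terms. We have $H(Y^2)\le(1+Y^4/Y_*^4)H(Y_*^2)$, and the average of the right side over the signs is at most $4H(Y_*^2)$. The weights $(a_t-a_{t'})^2/2$ sum to at most $\|a\|^2$. Convexity gives $\mathrm EH(Y_*^2)\le\|a\|^2\,\mathrm EH\{2(z_1-z_2)^2\}$, which proves (ii).

For (iii), let $\mu_{22}=\mathrm Ez_1^2z_2^2$, $\mu_{211}=\mathrm Ez_1^2z_2z_3$ and $\mu_{1111}=\mathrm Ez_1z_2z_3z_4$. Expanding the square gives

$$\begin{aligned}\mathrm E(z^\top Kz)^2={}&2\mu_{22}\|K\|_F^2+4\mu_{211}(\|K\mathbf 1\|^2-\|K\|_F^2)\\&+\mu_{1111}\{(\mathbf 1^\top K\mathbf 1)^2-4\|K\mathbf 1\|^2+2\|K\|_F^2\}.\end{aligned}\tag{12}$$

The constraints on $z$ give

$$n\mu_{22}=N^{-1}-\mathrm Ez_1^4,\qquad n(n-1)\mu_{211}=\mathrm Ez_1^4-n\mu_{22},\qquad (N-3)\mu_{1111}=-3\mu_{211}.$$

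The three moments are thus $O(N^{-2})$, $O(N^{-3})$ and $O(N^{-4})$. Finally, use $\|K\mathbf 1\|^2\le N\|K\|_F^2$ and $|\mathbf 1^\top K\mathbf 1|\le N\|K\|_F$. $\square$

In the next two lemmas, $y,y',y_1,\dots,y_p$ are independent copies of an exchangeable unit vector with zero sum, whose law may depend on $N$. Put $U_t=Ny(t)^2$ and $V_t=U_t-1$, with primes referring to $y'$. Note that $\mathrm EU_t=1$ and $\sum_tV_t=0$. We assume that

$$p\to\infty,\qquad p\le s=o(N),\qquad Np^2\,\mathrm Eh\{U_1U_1'/(Ns)\}=O(1).\tag{13}$$

Write $\zeta_{ij}=(nr_{ij}^2-1)/s$ and $S=\sum_{i<j}\zeta_{ij}$.

From now on let $H(x)=Np\,\mathrm Eh(xU_1/s)$. Then $p\,\mathrm EH\{y(1)^2\}=O(1)$ and $H(1)\le2Np/s$. For a symmetric $K$ with $K\mathbf 1=0$ and any real $k$,

$$p\,\mathrm Eh\Big(\frac{ny^\top Ky-\operatorname{tr}K}s\Big)\le\frac{Cp\|K\|_F^2}{s^2}+\frac CN\sum_tH(K_{tt}-k).\tag{14}$$

Indeed, the numerator has mean zero. It equals $(n/N)\sum_t(K_{tt}-k)V_t$ plus a centered off-diagonal form, and Lemma 3(i) and (iii) bound these two parts.

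**Lemma 4.** *Under (13), $(T_0-b)/s=S+o_P(1)$.*

*Proof.* We may assume that the columns are almost surely linearly independent. Otherwise, add to each an independent Gaussian vector with covariance $\epsilon^2\Pi$ and renormalize. For fixed $N$, as $\epsilon\downarrow0$, the expectation in (13) converges, and $S$ and $T_0\in[0,\infty]$ converge almost surely. It suffices to let $\epsilon$ tend to zero fast enough with $N$.

Put $G_j=\sum_{i\le j}y_iy_i^\top$ and $K_j=P_j-G_j$. The nonzero eigenvalues of $G_j$ are those of $\hat R_j$. Hence $\operatorname{tr}K_j=0$ and $\mathrm E\|K_j\|_F^2=\mathrm E\|\hat R_j-I\|_F^2\le p^2/n$. Define

$$\omega=\max_{j\le p}\mathrm EH\{(K_j)_{11}\},\qquad D_j=\{nQ_j-(j-1)\}/s .$$

By (11), $\mathrm EH\{(G_j)_{11}-j/N\}\le C$. Apply (14) conditionally, with $K=P_{j-1}$ and $k=(j-1)/N$. Since the rows are exchangeable,

$$p\,\mathrm Eh(D_j)\le C(1+\omega).\tag{15}$$

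*Step 1: $\omega\to0$.* Fix $j$ and put $w=(y_j-P_{j-1}y_j)/(1-Q_j)^{1/2}$. Then $K_j=K_{j-1}+ww^\top-y_jy_j^\top$, and $K_j$ is a symmetric function of the first $j$ columns. For every $i\le j$, the entry $(K_j)_{11}$ is therefore a term not involving $y_i$ plus a term distributed as $w(1)^2-y_j(1)^2$. It has mean zero because $\operatorname{tr}K_j=0$. Applying (11) and Jensen's inequality to its Doob martingale gives

$$\mathrm EH\{(K_j)_{11}\}\le8p\,\mathrm EH\{w(1)^2-y_j(1)^2\}.\tag{16}$$

Fix $\epsilon\in(0,1/2)$ and let $z=(P_{j-1}y_j)(1)$. On $\{Q_j\le\epsilon\}$,

$$|w(1)^2-y_j(1)^2|\le4\epsilon y_j(1)^2+4z^2/\epsilon .$$

Apply Lemma 3(ii) with $a=P_{j-1}e_1$, for which $\mathrm E\|a\|^2\le p/N$. It gives $p\,\mathrm EH(z^2)\le Cp/N$. This event thus contributes at most $C\epsilon+Cp/(N\epsilon^2)$ to (16).

The event $\{Q_j>\epsilon\}$ is invariant under row permutations, and $\sum_tH\{w(t)^2-y_j(t)^2\}\le2H(1)$. Its contribution to (16) is therefore at most $C(p^2/s)\Pr(Q_j>\epsilon)$. On this event, $h(D_j)\ge n\epsilon/(2s)$ for large $N$. By (15), the contribution is at most $C(1+\omega)p/(N\epsilon)$.

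These bounds are uniform in $j$, so $\omega\le C\epsilon+o(1)(1+\omega)$. As $\omega$ is finite and $\epsilon$ is arbitrary, $\omega\to0$.

*Step 2: expansion of the determinant.* The variables $D_j-\sum_{i<j}\zeta_{ij}=ny_j^\top K_{j-1}y_j/s$ are martingale differences. By (11) and (14),

$$\mathrm Eh\Big(\sum_jD_j-S\Big)\le C\{p^3/(ns^2)+\omega\}\to0 .$$

By (15), $\sum_jh(D_j)=O_P(1)$, and hence $\sum_jD_j^2=O_P(1)$. Since $s=o(N)$, Taylor's formula gives

$$\frac{T_0-b}s=-\frac ns\sum_j\log\Big(1-\frac{sD_j}{n-j+1}\Big)=\sum_j\frac{n}{n-j+1}D_j+O_P(s/N).$$

The weights are $1+O(p/N)$. By (11) and (15), replacing them by one changes the sum by $o_P(1)$. $\square$

**Lemma 5.** *Assume (13), and suppose that $U_1$ is uniformly integrable as $N$ varies. Then $p^2\,\mathrm Eh(\zeta_{12})=O(1)$, $S=O_P(1)$, and*

$$\mathrm Ee^{\mathrm iuS}=\exp\{f_0\,\mathrm E\psi(u\zeta_{12})\}+o(1).$$

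*Proof.* The first assertion is (14) with $K=y'y'^\top$ and $k=0$. The second follows by applying (11) over $j$, and then over $i<j$ conditionally on $y_j$.

For the third, we derive a differential equation for $\phi(u)=\mathrm Ee^{\mathrm iuS}$, following the method of Tikhomirov (1980). Write $\zeta=\zeta_{12}$ and $S=S^0+\zeta+A_1+A_2$, where $A_i=\sum_{l\ge3}\zeta_{il}$. Since $\zeta$ has conditional mean zero given either of its two columns,

$$\begin{aligned}\phi'(u)={}&\mathrm if_0\,\mathrm E\big[\zeta(e^{\mathrm iu\zeta}-1)e^{\mathrm iu(S^0+A_1+A_2)}\big]\\&+\mathrm if_0\,\mathrm E\big[\zeta e^{\mathrm iuS^0}(e^{\mathrm iuA_1}-1)(e^{\mathrm iuA_2}-1)\big].\end{aligned}\tag{17}$$

By (11), Lemma 3(ii) and uniform integrability,

$$\mathrm E\{h(A_i)\mid y_1,y_2\}\le Cp\,\mathrm Eh(U_1/s)\le C\,\mathrm E\min(U_1^2/p,2U_1)\to0 .$$

Also $S^0$ is independent of $(y_1,y_2)$, and $\zeta\to0$ in probability. Hence $\mathrm E\{e^{\mathrm iu(S^0+A_1+A_2)}\mid y_1,y_2\}=\phi(u)+o(1)$, uniformly in $(y_1,y_2)$. Put $\ell(u)=f_0\,\mathrm E\psi(u\zeta)$. Since $|\zeta(e^{\mathrm iu\zeta}-1)|\le Ch(\zeta)$, the first term of (17) is $\ell'(u)\phi(u)+o(1)$.

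For the second term, condition on $y_3,\dots,y_p$. Then $e^{\mathrm iuA_i}-1=g(y_i)$ for $i=1,2$, with the same function $g$, and

$$\zeta=(n/s)\operatorname{tr}\{(y_1y_1^\top-\Pi/n)(y_2y_2^\top-\Pi/n)\}.$$

The conditional expectation thus has modulus at most $(n/s)\|\Gamma\|_F^2$, where $\Gamma=\mathrm E_y[g(y)(yy^\top-\Pi/n)]$.

Put $\kappa=\mathrm EU_1^2$. Uniform integrability and $U_1\le N$ give $\kappa=o(N)$. For a real symmetric $K$ with $\|K\|_F=1$, exchangeability gives $\mathrm E(\sum_tK_{tt}V_t)^2\le2\kappa$. Together with Lemma 3(iii), this yields $\operatorname{var}(y^\top Ky)\le C\kappa/N^2$.

By the Cauchy–Schwarz inequality and duality, applied to real and imaginary parts, $\|\Gamma\|_F^2\le C\kappa N^{-2}\,\mathrm E_y|g(y)|^2$. Moreover, $\mathrm E|g(y_1)|^2\le C\,\mathrm Eh(A_1)\le C/p$. The second term of (17) is therefore $O\{p\kappa/(sN)\}=o(1)$.

Thus $\phi'=\ell'\phi+o(1)$ uniformly on compact sets, on which $\ell$ is bounded. Integrating $(e^{-\ell}\phi)'$ finishes the proof. $\square$

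**Proof of Lemma 2.** Let $y$ be the standardized version of a sample $X_1,\dots,X_N$ from $F$, and put $\tilde U_t=\tau(X_t^2)$.

*Step 1: the effect of standardization.* Let $\bar x$ and $v$ be the mean and the variance, with divisor $n$, of $X_2,\dots,X_N$. If $v>0$, direct calculation gives

$$U_1=(n/N)\,\tau\{(X_1-\bar x)^2/v\}.$$

Choose two disjoint compact intervals of positive $F$-measure. Except with probability $Ce^{-cN}$, each contains at least a fixed positive fraction of $X_2,\dots,X_N$. In that case $v\ge c(1+\bar x^2)$.

Since $|\tau(z)-\tau(z')|\le|z-z'|/(1+z'/N)$, on this event

$$|U_1-\tilde U_1|\le\eta(1+\tilde U_1),\qquad \eta=|v^{-1}-1|+(|\bar x|+\bar x^2)/v+1/N .$$

The variable $\eta$ is bounded on the event and tends to zero in probability. Both $\eta$ and the event are independent of $X_1$. Off the event, $|U_1-\tilde U_1|\le N$. Also $\mathrm E\tilde U_1\to1$, so Jensen's inequality gives $h(x)\le C\,\mathrm Eh(x\tilde U_1)$. It follows that

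$$\mathrm Eh\{x(U_1-\tilde U_1)\}=o(1)\,\mathrm Eh(x\tilde U_1)\quad\text{uniformly in }x,\tag{18}$$

and that $\mathrm E|U_1-\tilde U_1|\to0$. As $\tilde U_1\le X_1^2$, the variables $U_1$ are uniformly integrable. Applying (18) to each of the two factors shows that $L(p,s)=O(1)$ implies (13).

By Lemmas 4 and 5, it remains to prove that

$$f_0\,\mathrm E\psi(u\zeta_{12})=-u^2p^2/(2s^2)+\Lambda_s(u)+o(1).\tag{19}$$

*Step 2: the normal part.* Write $n(y^\top y')^2-1=A+B$, where

$$A=n\sum_{t\ne t'}y(t)y(t')y'(t)y'(t')-\frac1N,\qquad B=\frac n{N^2}\sum_tV_tV_t' .$$

Lemma 3(i) and (18) give $\mathrm Eh(B/x)\le CN\,\mathrm Eh\{\xi_N/(Nx)\}$ for all $x>0$. Taking $x=s$ gives $\mathrm Eh(B/s)=O(p^{-2})$. Taking $x=1$ and using dominated convergence gives $B\to0$ in probability. By the central limit theorem for one correlation, $A\xrightarrow{D}\chi^2_1-1$.

Apply (12) to the off-diagonal part $K$ of $y'y'^\top$. Here $\mathrm E\|K\|_F^2=1-\kappa/N$, $\|K\mathbf 1\|\le1$ and $|\mathbf 1^\top K\mathbf 1|=1$. Also $\mu_{22}=(1-\kappa/N)/(Nn)$. Hence $\mathrm EA^2\to2=\mathrm E(\chi_1^2-1)^2$, and $A^2$ is uniformly integrable. Taylor's formula now gives

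$$f_0\,\mathrm E\psi(uA/s)=-u^2p^2/(2s^2)+o(1).$$

To separate $A$ from $B$, we use

$$\psi(x+z)=\psi(x)+\psi(z)+(e^{\mathrm ix}-1)(e^{\mathrm iz}-1),\qquad |e^{\mathrm ix}-1|^2\le Ch(x).\tag{20}$$

For $x=uA/s$, $z=uB/s$ and any $\epsilon>0$, the expected modulus of the product term is at most

$$C\epsilon s^{-2}+Cs^{-1}\{\mathrm E(A^2;|B|>\epsilon)\}^{1/2}\{\mathrm Eh(B/s)\}^{1/2}\le\{C\epsilon+o(1)\}p^{-2}.$$

It therefore suffices to show that $f_0\,\mathrm E\psi(uB/s)=\Lambda_s(u)+o(1)$.

*Step 3: the remaining part.* Put $\tilde V_t=\tilde U_t-\mathrm E\tilde U_t$ and $\tilde B=N^{-1}\sum_t\tilde V_t\tilde V_t'$. We have

$$\sum_tV_tV_t'-\sum_t\tilde V_t\tilde V_t'=\sum_t(V_t-\tilde V_t)V_t'+\sum_t\tilde V_t(V_t'-\tilde V_t').$$

Bound the first sum on the right by Lemma 3(i), conditionally on the first sample. Bound the second by (11), conditionally on the second sample. With (18) and $n/N\to1$, this gives $\mathrm Eh\{(B-\tilde B)/s\}=o(p^{-2})$. By (20) and the Cauchy–Schwarz inequality, $\mathrm E\psi(uB/s)=\mathrm E\psi(u\tilde B/s)+o(p^{-2})$.

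The terms of $\tilde B$ are independent and centered. Let $\delta_N=\mathrm E\psi\{u\tilde V_1\tilde V_1'/(Ns)\}$, so that $N|\delta_N|=O(p^{-2})$. Then

$$\mathrm E\psi(u\tilde B/s)=(1+\delta_N)^N-1=N\delta_N+O(p^{-4}).$$

Finally, by dominated convergence,

$$Np^2\,\mathrm E\Big(\frac{\tilde V_1\tilde V_1'-\tilde U_1\tilde U_1'}{Ns}\Big)^2\le \frac{C\,\mathrm E\tilde U_1^2}N\to0 .$$

One more use of (20) and the Cauchy–Schwarz inequality gives $Nf_0\delta_N=\Lambda_s(u)+o(1)$. This proves (19) and the lemma. $\square$
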